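\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathcal{L}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\pdet}{pdet}

\title{Diagonal Preconditioning in Overparameterized Networks\\ from Symmetry Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Splitting neurons widens a network without changing its function, but it does change the curvature of the loss. Sareen et al.\ showed that at a zero-loss minimum this change is a diagonal preconditioning of the Hessian. We give a short proof that never differentiates the network. The idea is to attach pairs of neurons that cancel each other. Moving these neurons produces straight lines of minima, and the resulting linear relations determine the Hessian. The proof uses no backpropagation, no Gauss--Newton decomposition and no differentiation under the expectation. It treats post-activation and pre-activation splitting together, at any depth, and allows the original Hessian to be singular.
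\end{abstract}

\section{Introduction}

An overparameterized network can represent one function in many ways. A hidden neuron can be replaced by several copies that share its outgoing weights \citep{fukumizu2000,fukumizu2019}, and neurons whose contributions cancel can be added freely \citep{simsek2021}. These symmetries send global minima to global minima, which may be easier or harder to optimize.

The main theorem of \citet[Theorem 5.3]{sareen2026} describes the effect of splitting exactly. If $H$ is the Hessian before splitting and $H'$ the Hessian after, then $H'$ and $K^{1/2}HK^{1/2}$ have the same nonzero eigenvalues, for an explicit diagonal matrix $K$. The substance of this result is a factorization $H'=B^\top HB$. Their derivation, like earlier analyses of splitting \citep{fukumizu2019,liu2019,zhang2021}, computes derivatives of the two networks and compares them.

We obtain the factorization from two observations about the symmetries themselves.

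\textbf{Observation 1: Cancellation.} Copies of a neuron whose outgoing weights sum to zero can be moved together without changing the function. At a minimum, such a move is a null vector of the Hessian.

\textbf{Observation 2: Additivity.} Consequently, a mixed Hessian entry for an incoming weight of a copy is an additive function of that copy's share of the outgoing weights. It is therefore proportional to the share.

\paragraph{Contributions.}
\begin{itemize}
\item We find the null directions created by splitting through cancellation, with no formula for any gradient or Hessian entry of the network (Section~\ref{sec:null}).
\item We deduce the preconditioning theorem without its full-rank hypothesis, and recover the pseudo-determinant and trace formulas (Sections~\ref{sec:precond} and~\ref{sec:trace}). The complete proof is Appendix~\ref{app:proofs}.
\end{itemize}

\section{Preliminaries}
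\label{sec:prelim}

\paragraph{Networks and Risk.}
Let $f_\theta$ be a feedforward network of any depth, with activation $\sigma$. A hidden neuron is a pair $(w,a)$ of incoming and outgoing weight vectors. It adds $a\,\sigma(w\cdot h)$ to the input of the next layer, where $h$ is the output of the previous layer. A bias is treated as a coordinate of $w$. At every width, the risk is
\[
\Ls(\theta)=\E_{x\sim\mathcal D}\bigl[\ell(f_\theta(x),f^*(x))\bigr],
\]
where $\ell\ge0$ and the functions $\sigma,\ell,f^*$ are Borel measurable.

\paragraph{Hessians at Zero Loss.}
Suppose $\Ls(\theta)=0$. The \emph{Hessian} at $\theta$ is the symmetric matrix $H$ with
\begin{equation}\label{eq:hessian}
\Ls(\theta+tv)=\tfrac12t^2\,v^\top Hv+o(t^2)\qquad\text{for every direction }v.
\end{equation}
This is the usual Hessian whenever $\Ls$ is twice differentiable at $\theta$. It is positive semidefinite because $\Ls\ge0$. Call $v$ \emph{flat} if $f_{\theta+tv}=f_\theta$ for all $t$. A flat direction has $v^\top Hv=0$, so semidefiniteness gives the familiar rule
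\begin{equation}\label{eq:flat}
v\text{ is flat}\quad\Longrightarrow\quad Hv=0.
\end{equation}

\paragraph{Additive Functions.}
We use one classical fact: \emph{a measurable function $g:\R\to\R$ with $g(r+s)=g(r)+g(s)$ for all $r,s$ satisfies $g(s)=s\,g(1)$} \citep{frechet1913}. For a $C^2$ risk we need only Cauchy's elementary case, in which $g$ is continuous.

\section{Splitting Symmetries}
\label{sec:splitting}

A \emph{split} replaces one hidden neuron $(w,a)$ by $m$ copies
\[
(\beta_1w,\ \alpha_1a),\ \dots,\ (\beta_mw,\ \alpha_ma),\qquad \sum_i\alpha_i\beta_i=1,
\]
with real $\alpha_i$. For a general activation we require all $\beta_i=1$, which is \emph{post-activation splitting}. If $\sigma(\lambda z)=\lambda\sigma(z)$ for $\lambda>0$, as for ReLU, we allow any $\beta_i>0$. Taking all $\alpha_i=1$ then gives \emph{pre-activation splitting}. This joint parameterization comes from \citet{fukumizu2019}.

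A split is a linear map $P$ on parameters, and $f_{P\theta}=f_\theta$ for every $\theta$. Define the linear \emph{merging map} $B$ in the opposite direction by
\[
(w_1,a_1),\dots,(w_m,a_m)\ \longmapsto\ \Bigl(\sum_i\alpha_iw_i,\ \sum_i\beta_ia_i\Bigr),
\]
with all other weights kept fixed. Since $\sum_i\alpha_i\beta_i=1$, we have $BP=I$.

An \emph{expansion} is a finite sequence of splits. Its maps are $P=P_k\cdots P_1$ and $B=B_1\cdots B_k$, so again $BP=I$. Splitting each hidden neuron once gives a \emph{layer-wise expansion}. If the matrices $M_l$ and $M_l^+$ collect the coefficients $\beta$ and $\alpha$ of layer $l$, then $P$ sends the weight matrix $W_l$ to $M_lW_lM_{l-1}^+$, and $B$ sends $W_l'$ to $M_l^+W_l'M_{l-1}$. Thus $B$ is the matrix that \citet{sareen2026} write with Kronecker products.

\section{Curvature Properties}
\label{sec:curvature}

Fix a point $\theta$ with $\Ls(\theta)=0$. The theorem compares the Hessians at $\theta$ and at its expansions, so we assume throughout that \emph{these Hessians exist}. We need no other smoothness. Write $H\in\R^{p\times p}$ for the Hessian at $\theta$, and $H'\in\R^{p'\times p'}$ for the Hessian at $\theta'=P\theta$.

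\subsection{Null Directions Under Splitting}
\label{sec:null}

On the image of $P$, the wide risk is the narrow risk. Because $BP=I$, the kernel of $B$ is a complement to this image, and it is all that remains to be understood.

\begin{lemma}[Null Directions]
\label{lem:null}
For a single split, $Bz=0$ implies $H'z=0$.
\end{lemma}

Redistributing outgoing weights among the copies is a flat direction. Pulling their incoming weights apart is usually not flat, so \eqref{eq:flat} does not apply directly. The next example shows the way around this.

\begin{tcolorbox}[title=Example: An Even Split, colback=blue!5]
Split $(w,a)$ into two copies $(w,a/2)$. Let $e_1$ and $e_2$ move the same incoming weight of the first and second copy. We claim that $e_1-e_2$ is null.

\medskip
Attach two more neurons, $(w,-a/2)$ and $(w,a/2)$, and let $d$ move that weight of the neuron $(w,-a/2)$. This neuron cancels whichever copy moves with it, so $e_1+d$ and $e_2+d$ are both flat. Hence
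\[
e_1-e_2=(e_1+d)-(e_2+d)
\]
is null. This direction does not move the extra neurons, so they can be deleted again.
\end{tcolorbox}

Appendix~\ref{app:null} handles arbitrary coefficients with the same cancelling pairs.

\subsection{Splitting as Diagonal Preconditioning}
\label{sec:precond}

\begin{theorem}[Diagonal Preconditioning]
\label{thm:main}
For every expansion, $H'=B^\top HB$, and $K=BB^\top$ is diagonal with positive diagonal entries. Moreover, $H'$ is orthogonally similar to
\[
\begin{bmatrix}K^{1/2}HK^{1/2}&0\\0&0_{p'-p}\end{bmatrix}.
\]
In particular, $H'$, $K^{1/2}HK^{1/2}$ and $HK$ have the same nonzero eigenvalues, counted with multiplicity.
\end{theorem}

The diagonal entries of $K$ are the squared lengths of the rows of $B$. For a single split they are $\sum_i\alpha_i^2$ on the incoming weights, $\sum_i\beta_i^2$ on the outgoing weights, and $1$ elsewhere. In a layer-wise expansion, a weight joining two split neurons receives the product of its two factors.

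\citet{sareen2026} take $H$ to have full rank. Dropping this hypothesis matters for ReLU networks, where the rescaling symmetry makes $H$ singular.

\subsection{Pseudo-Determinant and Trace}
\label{sec:trace}

For a post-activation split, put $\gamma_i=\alpha_i$, and let $D$ and $S$ be the sets of incoming and outgoing weights. For a pre-activation split, put $\gamma_i=\beta_i$ and exchange $D$ and $S$. In both cases the weights in $D$ are duplicated, and those in $S$ are divided in proportions $\gamma_i$. Let $\pdet$ denote the product of the nonzero eigenvalues.

\begin{corollary}
\label{cor:trace}
With $q=\sum_i\gamma_i^2$,
\[
\tr H'=\sum_{j\notin S\cup D}H_{jj}+m\sum_{j\in S}H_{jj}+q\sum_{j\in D}H_{jj}.
\]
If $H$ is invertible, then $\pdet H'=m^{|S|}q^{|D|}\det H$. If in addition $|S|=|D|$, then $\pdet H'\ge\det H$, with equality exactly when all $\gamma_i=1/m$.
\end{corollary}

These are Theorems 6.1 and 5.4 of \citet{sareen2026}, in the general forms given in their Appendix~B.

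\section{Discussion}

\subsection{Comparison with Earlier Proofs}

The table lists the steps behind the theorem in \citet{sareen2026}, and what replaces each of them.

\begin{center}
\small
\begin{tabular}{p{0.52\textwidth}p{0.38\textwidth}}
\toprule
\textbf{Original derivation} & \textbf{This proof}\\
\midrule
Backpropagation for each kind of split (App.~B.1) & Cancelling pairs and additivity\\[2pt]
Kronecker vectorization over all layers (App.~E) & One neuron at a time\\[2pt]
Differentiating the gradient identity and discarding the Gauss--Newton residual (App.~E) & Rule \eqref{eq:flat} and $BP=I$\\[2pt]
Sylvester's determinant identity (App.~B.2) & Normalizing the rows of $B$\\
\bottomrule
\end{tabular}
\end{center}

The second and fourth replacements are routine. The first and third remove the calculus from the argument. One could also reach $H'=B^\top HB$ from the computations of \citet{fukumizu2019} or \citet{liu2019}. That route still differentiates through the neuron, exchanges derivatives with the expectation, and isolates a residual term that must be shown to vanish. Here the risk enters only through its nonnegativity, its invariances and the definition \eqref{eq:hessian}.

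\subsection{Limitations}

Even for one split with positive coefficients, the proof uses the Hessians at other splits, some with negative coefficients. Those splits are themselves instances of the theorem, and Appendix~\ref{app:exist} shows that the usual regularity conditions supply all their Hessians at once.

As in Theorem 5.1 of \citet{sareen2026}, each coefficient multiplies a whole incoming or outgoing vector. Appendix~\ref{app:scope} shows that the conclusion can fail for more general function-preserving maps. Their estimate for the probability of initializing near a minimum is a separate result, which we do not treat.

\section{Conclusion}

At a zero-loss minimum, exact symmetries determine the Hessian of a split network from that of the original. The null directions that do not come from flat lines of the split network are explained by flat lines of slightly wider ones. Diagonal preconditioning then follows from a change of orthonormal basis.

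\appendix

\section{Proof Details}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:null} (Null Directions)}
\label{app:null}

The map $B$ merges each weight separately. We may therefore assume $z=\sum_iz_ie_i$, where $e_1,\dots,e_m$ are the coordinate directions of the $m$ copies of one weight.

\paragraph{An outgoing weight.}
Here $\sum_i\beta_iz_i=0$. Moving by $tz$ changes one input of the next layer by $t\sum_iz_i\beta_i\,\sigma(w\cdot h)=0$. So $z$ is flat, and \eqref{eq:flat} applies.

\paragraph{An incoming weight.}
Here $\sum_i\alpha_iz_i=0$. Let $u$ be the unit vector for this coordinate of $w$. An \emph{$s$-pair} consists of two extra neurons $(w,sa)$ and $(w,-sa)$. Let $d_s$ be the direction that moves the incoming vector of the first of them by $u$.

Attaching pairs to $\theta'$ gives another split of $\theta$, whose Hessian bilinear form we write as $\langle\cdot,\cdot\rangle$. A pair whose own weights stay fixed contributes nothing, whatever the other weights are. So attaching a pair changes no Hessian entry among the other weights. Fix a direction $v$ at $\theta'$, extend it by zero, and put
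\[
g(s)=\langle d_s,v\rangle .
\]
This value does not depend on which other pairs are attached.

Moving by $t\,d_s$ changes the input of the next layer by
\[
s\,a\,\bigl[\sigma((w+tu)\cdot h)-\sigma(w\cdot h)\bigr].
\]
Moving by $t\,\beta_ie_i$ changes it by the same expression with $s=\alpha_i\beta_i$. Changes from different neurons add. Hence $d_r+d_s+d_{-r-s}$, taken on three separate pairs, is flat, and so is $\beta_ie_i+d_{-\alpha_i\beta_i}$. By \eqref{eq:flat},
\begin{equation}\label{eq:relations}
g(r)+g(s)+g(-r-s)=0,\qquad \beta_i\,e_i^\top H'v+g(-\alpha_i\beta_i)=0.
\end{equation}

The first relation gives $g(0)=0$, then $g(-r)=-g(r)$, and then additivity. The function $g$ is also measurable. Indeed, let $\theta_s$ be $\theta'$ with one $s$-pair. For fixed $y$, the value $\langle y,y\rangle=\lim_n2n^2\Ls(\theta_s+y/n)$ is a limit of Borel functions of $s$, and $g$ is obtained from two such values by polarization.

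Therefore $g(s)=s\,g(1)$. The second relation in \eqref{eq:relations} becomes $e_i^\top H'v=\alpha_i\,g(1)$, and so
\[
z^\top H'v=g(1)\sum_i\alpha_iz_i=0.
\]
Since $v$ was arbitrary, $H'z=0$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (Diagonal Preconditioning)}

Consider first a single split. The identity $\Ls(\theta'+tPv)=\Ls(\theta+tv)$ gives $P^\top H'P=H$. Since $B(I-PB)=0$, Lemma~\ref{lem:null} gives $H'=H'PB$. Combining this equation with its transpose,
\[
H'=B^\top P^\top H'PB=B^\top HB.
\]
Applying this to each split in turn proves $H'=B^\top HB$ for every expansion.

For a single split, each column of $B$ has at most one nonzero entry, and this property survives matrix products. The rows of $B$ thus have disjoint supports. They are nonzero because $BP=I$. So $K=BB^\top$ is diagonal and positive definite, the matrix $U=K^{-1/2}B$ has orthonormal rows, and
\[
H'=U^\top\bigl(K^{1/2}HK^{1/2}\bigr)U.
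\]
Completing the rows of $U$ to an orthonormal basis gives the stated block form. Finally, $K^{1/2}HK^{1/2}=K^{1/2}(HK)K^{-1/2}$ is similar to $HK$. \qed

\subsection{Proof of Corollary~\ref{cor:trace}}

The diagonal of $K$ equals $m$ on $S$, $q$ on $D$, and $1$ elsewhere. Theorem~\ref{thm:main} gives $\tr H'=\tr(HK)$, and $\pdet H'=\det H\det K$ when $H$ is invertible. By Cauchy--Schwarz, $mq\ge(\sum_i\gamma_i)^2=1$, with equality exactly when the $\gamma_i$ are equal. \qed

\section{When Do the Hessians Exist?}
\label{app:exist}

This appendix is not used in the proof. It checks that the usual settings meet the assumption of Section~\ref{sec:curvature}. Take $f^*=f_\theta$, with $\ell(y,y)=0$.

If $\sigma$ and $\ell$ are $C^2$ and $\mathcal D$ has compact support, then $\Ls$ is $C^2$ at every width. For ReLU, every hidden pre-activation of an expansion is a positive multiple of a pre-activation of $\theta$. If none of these vanishes on a finite data set and $\ell$ is $C^2$, then $\Ls$ is $C^2$ near every expansion.

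For population risks with kinks or unbounded inputs, the following conditions suffice:
\begin{itemize}
\item $\sigma$ is Lipschitz, and for almost every $x$ it is differentiable at all hidden pre-activations of $\theta$;
\item $\ell(\cdot,y)$ is twice differentiable at $y$, and $\ell(y',y)\le C\|y'-y\|^2$;
\item $\E\|x\|^2<\infty$.
\end{itemize}
For any expansion $\theta'$ and almost every $x$, the quotient $t^{-2}\ell(f_{\theta'+tv}(x),f^*(x))$ then converges to a quadratic form in $v$ as $t\to0$. For $0<|t|\le1$ it is at most $C_{\theta',v}(1+\|x\|^2)$. Dominated convergence gives \eqref{eq:hessian}.

\section{Other Function-Preserving Maps}
\label{app:scope}

The conclusion of Theorem~\ref{thm:main} forces $\operatorname{rank}H'\le p$. This bound can fail for three further operations described by \citet{sareen2026}, so the theorem does not extend to them. Take one hidden layer without biases, $\sigma=\exp$, squared loss, and $x$ uniform on $[-1,1]$. At zero loss the Hessian is a positive multiple of the Gram matrix of the partial derivatives of the output. Its rank is therefore the dimension of their span.

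\paragraph{Per-weight coefficients.}
Start from $w=0$ and $a=(1,1)$, so that $p=3$. Give two copies the outgoing vectors $(1,0)$ and $(0,1)$. The partial derivatives span all functions $b+cx$ with $b,c\in\R^2$, so $H'$ has rank $4$.

\paragraph{Left inverses that mix neurons.}
Start from $w_1=0$, $a_1=(1,0)$ and $w_2=1$, $a_2=(0,1)$, so that $p=6$. Give two copies of the first neuron the outgoing vectors $\tfrac12a_1\pm a_2$. The span consists of all functions $b+cx+c'e^x+\lambda xe^xa_2$ with $b,c,c'\in\R^2$ and $\lambda\in\R$, so $H'$ has rank $7$.

\paragraph{Zero-type neurons with new incoming weights.}
Start from $(w,a)=(0,1)$, so that $p=2$, and add the neuron $(1,0)$. The partial derivatives span the same space as $1,x,e^x$, so $H'$ has rank $3$.

\section{Related Work}

\textbf{Preconditioning by splitting.} Theorem~\ref{thm:main} for full-rank $H$, in its eigenvalue form, and the formulas of Corollary~\ref{cor:trace} are due to \citet{sareen2026}. Our contribution is the proof of Lemma~\ref{lem:null} by cancelling pairs and additivity, which to our knowledge is new.

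\textbf{Hessians of embedded networks.} Separating the directions of the narrow network from those that pull copies apart goes back to \citet{fukumizu2000}. \citet{fukumizu2019} compute the Hessian in such coordinates and discuss zero-error minima. Their block formula is the closest earlier counterpart of Lemma~\ref{lem:null}. \citet{liu2019} express the second-order effect of separating copies through a splitting matrix. \citet{wu2020} show that when this matrix is nonzero, some split with signed coefficients lowers the loss. This is an analytic counterpart of our use of both signs. Building wide embeddings from one-neuron steps follows \citet{zhang2021}.

\textbf{Symmetry and null directions.} Our cancelling pairs are instances of the zero-type neurons of \citet{simsek2021}, who describe the affine subspaces of minima that they generate. That continuous symmetries give null directions at a minimum is standard; see, for example, \citet{kunin2021}. More recently, \citet{kuhn2026} relate near-zero eigenvalues to approximate symmetries, and \citet{arjevani2026} explains Hessian kernels and eigenvalue clusters through nearby, highly symmetric configurations.

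\end{document}
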